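# AFFINE RIGIDITY OF GENERALIZED CONJUGACY: CONTINUOUS SUPERCOERCIVE KERNELS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a nonzero finite-dimensional normed space and let $\varphi:X\to\mathbb R$ be a continuous function such that $\varphi(x)/\|x\|$ tends to $+\infty$, or to $-\infty$, at infinity. Neither convexity nor differentiability is assumed. We prove that the class of $\varphi$-envelopes, viewed as an abstract ordered set, determines $\varphi$ among such kernels up to an affine change of variable, a positive factor and an affine summand. The only exception is that the sign of a quadratic kernel is lost. Every order isomorphism between two such classes is composed of an affine change of variable, a positive factor and the addition of a polynomial of degree at most two. Thus the Artstein-Avidan–Milman characterization of the Legendre-Fenchel transform extends to all these conjugacies. This description of isomorphisms fails for a kernel that grows only linearly in some directions. For strictly convex supercoercive transport costs in dimension at least two, we also show that relabellings of the source and target which preserve and reflect optimal pairings are affine.

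*Mathematics Subject Classification.* 52A41, 49N15, 39B22, 22D05, 49Q22.

*Key words and phrases.* $\varphi$-envelope, generalized conjugacy, order isomorphism, Hilbert's fifth problem, Klee envelope, Moreau envelope.

## 1. Introduction

Moreau's generalized conjugacy [14] associates with a kernel $\varphi:X\to\mathbb R$ the transform
$$f^\varphi(x)=\sup_{y\in X}\big(\varphi(x-y)-f(y)\big).$$
Cabot, Jourani and Thibault [5] studied its range $\mathcal E^\varphi$, the class of $\varphi$-envelopes, and asked how far this class determines the kernel. They proved [5, Theorem 5.1] that, if $\varphi(x)/\|x\|$ tends to $+\infty$ or to $-\infty$, then $\mathcal E^\varphi=\mathcal E^\psi$ forces $\psi$ to be a translate of $\varphi$ plus a constant. Two conjugacies can, however, have the same structure without having the same envelopes. Our first aim is to decide when $\mathcal E^\varphi$ and $\mathcal E^\psi$ are isomorphic as ordered sets.

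A related question comes from the theorem of Artstein-Avidan and Milman [2]: up to affine terms, the Legendre-Fenchel transform is the only order-reversing isomorphism of the class of closed convex functions on $\mathbb R^n$. This is the case of a quadratic kernel. It was extended to Banach spaces in [11], and we refer to [3] for dualities induced by other couplings. The work closest to ours is that of Aubin-Frankowski and Gaubert [4]. For many classes stable under suprema, including classes of generalized convex functions, they show that an order isomorphism commuting with the addition of constants consists of a bijective change of variable and the addition of a fixed function. Our second aim is to find which changes of variable occur for $\mathcal E^\varphi$.

We answer both questions in finite dimension, for all continuous real-valued kernels with the above growth. The classes $\mathcal E^\varphi$ and $\mathcal E^\psi$ are order isomorphic exactly when
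$$\psi\circ A=c\varphi+\ell$$
for an affine bijection $A$, a real $c>0$ and an affine function $\ell$, or when both kernels are quadratic on spaces of equal dimension. Moreover, the change of variable in every order isomorphism is affine (Theorem 7.1). These results follow from the complete solution (Theorem 6.1), for such kernels, of the equation
$$\psi\big(F(x)-G(y)\big)=c\,\varphi(x-y)+a(x)-b(y)\qquad\text{for all }x,y\in X, \tag{1}$$
where $c\neq0$, $F$ and $G$ are arbitrary bijections, and $a$ and $b$ are arbitrary real functions.

In the quadratic case one shows that the change of variable preserves segments, see [2, 11]. For a general kernel there is no evident description of segments in terms of the order, and (1) cannot be differentiated. We prove instead that the symmetries of a kernel form a locally compact group. The solution of Hilbert's fifth problem then makes these symmetries smooth, even if the kernel is nowhere differentiable. The comparison of two translation groups inside one Lie group has a precedent in the theory of smooth tube manifolds, see [6, 8].

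Section 2 fixes the notation and states the classical theorems we use. Section 3 reduces order isomorphisms to continuous solutions of (1). Section 4 constructs the Lie group, and Section 5 analyzes its Lie algebra. Equation (1) is solved in Section 6. Section 7 draws the consequences for envelopes and shows that superlinear growth cannot be replaced by a linear lower bound in the description of isomorphisms. Section 8 treats strictly convex kernels in dimension at least two, where preserving monotone pairs is already enough to force (1).

## 2. Preliminaries

The spaces $X,Y$ are nonzero finite-dimensional real normed spaces. We denote by $\mathcal K(X)$ the set of continuous functions $\varphi:X\to\mathbb R$ which are *supercoercive*, in the sense that
$$\lim_{\|x\|\to\infty}\varphi(x)/\|x\|=+\infty\qquad\text{or}\qquad\lim_{\|x\|\to\infty}\varphi(x)/\|x\|=-\infty .$$
This set does not depend on the norm, and $|\cdot|$ will be an auxiliary Euclidean norm. We write $\varphi_-(x)=\varphi(-x)$. The kernels $\varphi\in\mathcal K(X)$ and $\psi\in\mathcal K(Y)$ are *affinely equivalent* if $\psi\circ A-c\varphi$ is affine for some affine bijection $A:X\to Y$ and some $c>0$.

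By [5, Section 3], $\mathcal E^\varphi$ is the set of pointwise suprema of families of *elementary functions*
$$\varphi_{y,t}=\varphi(\cdot-y)+t,\qquad y\in X,\ t\in\mathbb R .$$
Its least and greatest elements are the constants $-\infty$ and $+\infty$. An *order isomorphism* is a bijection $T$ such that $f\le g\iff Tf\le Tg$. An *order-reversing isomorphism* is defined with $Tf\ge Tg$ instead. The map $f\mapsto f^\varphi$ is an order-reversing isomorphism from $\mathcal E^{\varphi_-}$ onto $\mathcal E^\varphi$, see [5, Proposition 3.1].

The following is a variant of [5, Lemma 5.2].

**Lemma 2.1.** *Let $\varphi\in\mathcal K(X)$ and $h\ne0$. The function $\varphi(\cdot+h)-\varphi$ maps every line directed by $h$ onto $\mathbb R$.*

*Proof.* Its mean over the points $z,\dots,z+(k-1)h$ is $(\varphi(z+kh)-\varphi(z))/k$. Its mean over $z-h,\dots,z-kh$ is $(\varphi(z)-\varphi(z-kh))/k$. These means tend to opposite infinities, and the function is continuous. $\square$

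Derivatives of kernels are taken in the sense of distributions. The space of *quadratic directions* of $\varphi\in\mathcal K(X)$ is
$$Q_\varphi=\{w\in X:\ \partial_w\varphi\text{ is an affine function}\}.$$
For $w\in Q_\varphi$, write $\partial_w\varphi=\beta_\varphi(w,\cdot)+\ell_\varphi(w)$, with $\beta_\varphi$ bilinear and $\ell_\varphi$ linear. Integration gives
$$\varphi(z+w)=\varphi(z)+\beta_\varphi(w,z)+\tfrac12\beta_\varphi(w,w)+\ell_\varphi(w),\qquad z\in X,\ w\in Q_\varphi. \tag{2}$$
On $Q_\varphi$ the form $\beta_\varphi$ is symmetric, because derivatives commute. It is also definite, with the sign of $\varphi$ at infinity. Hence
$$X=X_0\oplus Q_\varphi,\qquad X_0=\{z:\ \beta_\varphi(w,z)=0\text{ for all }w\in Q_\varphi\}.$$
We call $\varphi_0=\varphi|_{X_0}$ the *core* of $\varphi$. By (2), the core has no nonzero quadratic direction, and $X_0=\{0\}$ if and only if $\varphi$ is a quadratic polynomial.

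We shall use the following classical theorems.

* (Sierpiński, [7, Theorem 6.1.27].) If a compact connected metric space is the union of countably many disjoint closed sets, then at most one of them is nonempty.
* (Montgomery–Zippin, [13, 16].) A second countable locally compact group acting continuously, faithfully and transitively on a connected manifold is a Lie group.
* (Gleason–Yamabe, [13, 16].) A locally compact group is a Lie group if some neighborhood of the identity contains no nontrivial subgroup.
* (Engel.) A Lie algebra of nilpotent endomorphisms of a finite-dimensional space is strictly triangular in some basis.

## 3. Order isomorphisms and equivalences of kernels

Let $\varphi\in\mathcal K(X)$ and $\psi\in\mathcal K(Y)$. An *equivalence* from $\varphi$ to $\psi$ is a solution $(F,G,c,a,b)$ of (1) in which $F,G:X\to Y$ are bijections, $c\ne0$ and $a,b:X\to\mathbb R$. Equivalences can be composed and inverted. Also, $(G,F,c,-b,-a)$ is an equivalence from $\varphi_-$ to $\psi_-$, so $F$ and $G$ play symmetric roles.

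The next reduction follows the method of extremal elements of [2, 4].

**Proposition 3.1.** *A map $T:\mathcal E^\varphi\to\mathcal E^\psi$ is an order isomorphism if and only if there is an equivalence with $c>0$ such that*
$$(Tg)(F(x))=c\,g(x)+a(x)\qquad\text{for all }g\in\mathcal E^\varphi,\ x\in X. \tag{3}$$
*Every equivalence with $c>0$ defines such a map.*

*Proof.* Given an equivalence with $c>0$, formula (3) commutes with suprema and sends $\varphi_{y,t}$ to $\psi_{G(y),\,ct+b(y)}$. It therefore defines an order isomorphism.

Conversely, let $T$ be an order isomorphism. Let $\delta_{x,s}$ be the function equal to $s\in\mathbb R$ at $x$ and to $+\infty$ elsewhere. By Lemma 2.1,
$$\delta_{x,s}=\sup_y\varphi_{y,\,s-\varphi(x-y)}\in\mathcal E^\varphi,$$
and $\varphi_{y,t}$, $\varphi_{y',t'}$ are comparable only when $y=y'$.

Let $g\in\mathcal E^\varphi$ differ from the constants $\pm\infty$. Its minorants in $\mathcal E^\varphi$ form a chain exactly when its elementary minorants all have the same $y$, that is, when $g$ is elementary. Its majorants form a chain exactly when $g$ is finite at only one point, that is, when $g$ is some $\delta_{x,s}$. So $T$ and $T^{-1}$ preserve both families. Considering comparability within each family, we obtain bijections $F,G:X\to Y$ and increasing bijections $\tau_x,\sigma_y$ of $\mathbb R$ such that
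$$T\delta_{x,s}=\delta_{F(x),\tau_x(s)},\qquad T\varphi_{y,t}=\psi_{G(y),\sigma_y(t)}.$$
Since $\varphi_{y,t}\le\delta_{x,s}$ means $\varphi(x-y)+t\le s$, we get
$$\tau_x\big(\varphi(x-y)+t\big)=\psi\big(F(x)-G(y)\big)+\sigma_y(t). \tag{4}$$

Fix $x\ne x'$. By (4), the difference $\tau_x(s+r)-\tau_{x'}(s)$ does not depend on $s$ when $r=\varphi(x-y)-\varphi(x'-y)$. Every real $r$ has this form, so
$$\tau_x(s+r)-\tau_x(r)=\tau_{x'}(s)-\tau_{x'}(0)\qquad\text{for all }r,s\in\mathbb R.$$
Thus $\tau_x-\tau_x(0)$ is independent of $x$, additive and increasing. Hence $\tau_x(s)=cs+a(x)$ with $c>0$, and (4) gives (1) with $b(y)=\sigma_y(0)$. Finally (3) follows from $g(x)\le s\iff g\le\delta_{x,s}$. $\square$

**Proposition 3.2.** *In every equivalence, $F$ and $G$ are homeomorphisms and $a,b$ are continuous. In particular, $\dim X=\dim Y$.*

*Proof.* By the symmetries above and (1), it suffices to prove that $F$ is continuous. For $x\in X$, define a continuous function on $Y\times Y$ by
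$$D_x(v,v')=\arctan\big(\psi(F(x)-v)-\psi(F(x)-v')\big).$$
As $G$ is onto, (1) shows that $D_{x_k}\to D_x$ pointwise when $x_k\to x$. We claim that
$$x_k\to x,\quad x_k'\to x,\quad h_k:=F(x'_k)-F(x_k)\to h\qquad\Longrightarrow\qquad h=0. \tag{5}$$
Indeed, for each continuous compactly supported $\chi$,
$$\iint D_{x'_k}(v,v')\,\chi(v-h_k,v'-h_k)\,dv\,dv'=\iint D_{x_k}(v,v')\,\chi(v,v')\,dv\,dv'.$$
Dominated convergence gives $D_x(v+h,v'+h)=D_x(v,v')$ for all $v,v'$. Therefore $\psi(\cdot-h)-\psi$ is constant, and $h=0$ by Lemma 2.1.

Taking $x_k=x$ in (5), we see that $F$ has a closed graph. Now fix $x$. By (5), there is a closed ball $B$ centered at $x$ such that no two points of $F(B)$ have their distance in $[1,2]$. Then $|F(x')-F(x'')|\le1$ is an equivalence relation on $B$. Its classes are closed, since the graph of $F$ is closed and balls of $Y$ are compact. There are countably many of them, since $Y$ is separable. By Sierpiński's theorem there is only one. So $F$ is bounded on $B$, and having a closed graph, it is continuous at $x$. $\square$

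This use of Sierpiński's theorem is inspired by Gleason and Palais [10].

## 4. The symmetry group of a kernel

Fix $\varphi\in\mathcal K(X)$. Put $\hat X=X\times\mathbb R$ and $\Theta(z,s)=\varphi(z)-s$. To an equivalence with $c=1$ we attach the homeomorphisms
$$\hat F(x,s)=(F(x),s+a(x)),\qquad \hat G(y,t)=(G(y),t+b(y)).$$
Let $\mathcal A_\varphi$ be the group of the pairs $(\hat F,\hat G)$ obtained in this way when $\psi=\varphi$. For these pairs, (1) reads
$$\Theta\big(\hat F(x)-\hat G(y)\big)=\Theta(x-y)\qquad\text{for all }x,y\in\hat X. \tag{6}$$
With locally uniform convergence of the maps and their inverses, $\mathcal A_\varphi$ is a second countable metrizable group. It contains $(t_w,t_w)$ for each translation $t_w$ of $\hat X$. The underlying pairs $(F,G)$ preserve the cross-difference
$$\Delta(x,x';y,y')=\varphi(x-y)-\varphi(x'-y)-\varphi(x-y')+\varphi(x'-y'),$$
an invariant familiar from optimal transport [12].

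We write $B(z,R)$ for closed Euclidean balls, and $B_R=B(0,R)$.

**Lemma 4.1.** *There is $R_0$ such that, whenever $R\ge R_0$, $|z|\le R+2$ and $0<|h|\le2$, the function $\varphi(\cdot+h)-\varphi$ is not constant on $B(z,R)$.*

*Proof.* Suppose that it equals $\gamma$ on $B(z,R)$, with $R\ge16$. Choose $z_0\in B(z,R-1)$ with $|z_0|\le3$, and $\varepsilon=\pm1$ with $\langle\varepsilon h,z_0-z\rangle\le0$. For integers $j\geq 0$ with $j|h|\le\sqrt R$, the points $z_j=z_0+j\varepsilon h$ lie in $B(z,R)$. Hence $|\varphi(z_j)-\varphi(z_0)|=j|\gamma|$.

Let $M=\max_{B_7}|\varphi|$. An index with $2\le j|h|\le4$ gives $|\gamma|\le M|h|$. The largest admissible index then gives
$$|z_j|\ge\sqrt R-5\qquad\text{and}\qquad|\varphi(z_j)|\le M(|z_j|+4).$$
For large $R$ this contradicts supercoercivity. $\square$

**Lemma 4.2.** *The group $\mathcal A_\varphi$ is locally compact.*

*Proof.* Let $R\ge R_0$. Consider first a sequence in $\mathcal A_\varphi$ such that $F_k$ and $G_k$ tend to the identity uniformly on $B_R$. We claim that they do so on $B_{R+1}$, and hence, by induction, on every ball.

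Suppose that this fails for $F_k$, the case of $G_k$ being symmetric. By the intermediate value theorem there are $\varepsilon\in(0,1]$ and, along a subsequence, points $x_k\in B_{R+1}$ with $|F_k(x_k)-x_k|=\varepsilon$. We may assume that $x_k\to x$ and $F_k(x_k)\to x+h$. Passing to the limit in
$$\Delta\big(F_k(x_k),F_k(0);G_k(y),G_k(y')\big)=\Delta(x_k,0;y,y')$$
gives $\Delta(x+h,x;y,y')=0$ for $y,y'\in B_R$. This contradicts Lemma 4.1 and proves the claim.

Now let $U$ be the set of elements for which $|a(0)|\le1$ and each of $F,G,F^{-1},G^{-1}$ moves the points of $B_{R+1}$ by at most $1$. It is a closed neighborhood of the identity. We show that it is compact.

The corresponding maps $F$ are equicontinuous on $B_{R+1}$. Otherwise there are elements of $U$ and points $x_k,x'_k\in B_{R+1}$, with a common limit, such that $F_k(x_k)\to u$ and $F_k(x_k')\to u+h$, where $|u|\le R+2$ and $0<|h|\le2$. For $v,v'\in B_R$ the points $G_k^{-1}(v),G_k^{-1}(v')$ stay bounded, so
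$$\Delta(u+h,u;v,v')=\lim_k\Delta\big(x_k',x_k;G_k^{-1}(v),G_k^{-1}(v')\big)=0 .$$
This again contradicts Lemma 4.1. The same reasoning applies to $G$, $F^{-1}$ and $G^{-1}$.

By Ascoli's theorem, a sequence in $U$ has a subsequence along which the four maps converge uniformly on $B_{R+1}$ and $a_k(0)$ converges. As $j,k\to\infty$, the pairs $(F_j^{-1}F_k,G_j^{-1}G_k)$ and $(F_jF_k^{-1},G_jG_k^{-1})$ tend to the identity uniformly on $B_R$. By the claim, they do so on every ball.

Let $K\subset X$ be compact. Writing $F_k=F_j(F_j^{-1}F_k)$ with $j$ large and fixed, we see that the sets $F_k(K)$ are uniformly bounded. Writing $F_j=(F_jF_k^{-1})F_k$, we then see that $(F_k)$ is uniformly Cauchy on $K$. The same holds for $F_k^{-1}$, $G_k$ and $G_k^{-1}$, so the limits are homeomorphisms. By (1), $a_k$ and $b_k$ also converge locally uniformly. Hence the subsequence converges in $U$. $\square$

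**Proposition 4.1.** *The group $\mathcal A_\varphi$ is a Lie group, and its two actions on $\hat X$ are smooth.*

*Proof.* Both actions are transitive. If $N_1,N_2$ are their kernels, then $\mathcal A_\varphi/N_1$ and $\mathcal A_\varphi/N_2$ are Lie groups by Lemma 4.2 and the Montgomery–Zippin theorem. The group $\mathcal A_\varphi$ maps continuously and injectively into their product. So it has no small subgroups, and it is a Lie group by the Gleason–Yamabe theorem.

Let $H$ be the stabilizer of $0$ for either action. The orbit map $\mathcal A_\varphi/H\to\hat X$ has inverse $w\mapsto(t_w,t_w)H$. This inverse is smooth, since continuous homomorphisms of Lie groups are smooth. It is bijective and, by equivariance, of constant rank. It is therefore a diffeomorphism, and the action is smooth. $\square$

## 5. Infinitesimal symmetries

The results of this section hold for every $\varphi\in\mathcal K(X)$. The reflection $(z,s)\mapsto(z,-s)$ exchanges $\varphi$ and $-\varphi$, so in the proofs we assume that $\varphi(z)/|z|\to+\infty$.

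Let $\pi:\hat X\to X$ be the projection and let $\mathbf e=(0,1)$. Multiples of $\mathbf e$ are called *vertical*. We identify $X$ with $X\times\{0\}$, and we regard functions on $X$ as functions on $\hat X$ through $\pi$. All vector fields on $\hat X$ considered below are smooth and depend only on the $X$-coordinate.

### 5.1. Tangent fields

A field $V=(V_0,\alpha)$ is called *tangent* if $V\Theta=0$, that is, if $\langle V_0,\nabla\varphi\rangle=\alpha$ as distributions. Tangent fields are stable under sums, brackets and multiplication by smooth functions on $X$.

If $\Phi_t$ is the local flow of $V$, then $\frac d{dt}(\Theta\circ\Phi_t)=(V\Theta)\circ\Phi_t$ as distributions. Since $\Theta$ is continuous, $V$ is tangent if and only if $\Theta$ is constant on every integral curve. In particular, the flow of a tangent field preserves the graph $\Sigma$ of $\varphi$. As $\Sigma$ contains no line,
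$$\text{a constant tangent field is zero.} \tag{7}$$
For $p\in X^*$, put $\hat p(z,s)=p(z)-s$ and choose a minimizer $z_p$ of $\varphi-p$. The form $\hat p$ attains its maximum over $\Sigma$ above $z_p$, so
$$\hat p\big(V(z_p)\big)=0\qquad\text{for every tangent field }V. \tag{8}$$

Let $\mathfrak g_\varphi$ be the finite-dimensional space of pairs of fields $(\xi,\eta)$ generating the one-parameter subgroups of $\mathcal A_\varphi$. Conjugation by $(t_w,t_w)$ shows that it is stable under translations, hence under the derivatives $\partial_w$.

By (6), such a generator annihilates the distribution $\Theta(x-y)$. In the coordinates $(z,y)$ with $z=x-y$, this says that $\langle\xi(y+z)-\eta(y),\nabla\Theta(z)\rangle=0$. Testing in $z$ gives a smooth function of $y$, which may be evaluated at $y=0$. Thus
$$(\xi,\eta)\in\mathfrak g_\varphi\quad\Longrightarrow\quad\xi-\eta(0)\text{ is tangent.} \tag{9}$$

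**Lemma 5.1.** *Every element of $\mathfrak g_\varphi$ is a pair of polynomial fields.*

*Proof.* It suffices to show that the commuting operators $\partial_w$, $w\in X$, are nilpotent on $\mathfrak g_\varphi$. If they are not, the complexification of $\mathfrak g_\varphi$ contains a joint eigenvector $(e^{\lambda}u,e^{\lambda}v)$. Here $\lambda:X\to\mathbb C$ is linear and nonzero, and the vectors $u,v\in\hat X\otimes\mathbb C$ are not both zero. By (9), the real and imaginary parts of $V=e^\lambda u-v$ are tangent. By (8),
$$e^{\lambda(z_p)}\,\hat p(u)=\hat p(v)\qquad\text{for all }p\in X^*. \tag{10}$$
The forms $\hat p$ span $\hat X^*$, so both $u$ and $v$ are nonzero.

Suppose that $\nu=\operatorname{Re}\lambda\ne0$. Choose $p_0$ with $\hat p_0(u)\ne0$ and let $p=p_0+t\nu$. The number $\nu(z_p)$ is a subgradient of the convex function $t\mapsto\varphi^*(p_0+t\nu)$, where $\varphi^*$ is the Legendre-Fenchel conjugate. This function is superlinear because $\varphi$ is finite everywhere. So $\nu(z_p)\to\pm\infty$ as $t\to\pm\infty$. But for large $|t|$,
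$$e^{2\nu(z_p)}=|\hat p(v)|^2/|\hat p(u)|^2$$
is a rational function of $t$. It cannot tend to $+\infty$ at one end and to $0$ at the other.

Hence $\lambda=i\mu$ with $\mu$ real and nonzero. By (10), homogeneity and density, $q(u)q(\bar u)=q(v)q(\bar v)$ for every real linear form $q$ on $\hat X$. Unique factorization of polynomials gives $v=e^{i\theta}u$ or $v=e^{i\theta}\bar u$ for some real $\theta$. With $\rho=(\mu-\theta)/2$, the field $\frac1{2i}e^{-i(\mu+\theta)/2}V$ equals, respectively,
$$(\sin\rho)\,u\qquad\text{or}\qquad(\cos\rho)\operatorname{Im}u+(\sin\rho)\operatorname{Re}u.$$
In both cases there is a real tangent field $(\cos\rho)u_1+(\sin\rho)u_2$ with $(u_1,u_2)\ne(0,0)$.

After adding a constant to $\rho$ and rotating the pair $(u_1,u_2)$, we may assume that $\mu(u_1)=0$. The hyperplane $\{\rho=0\}$ meets $\Sigma$, and the integral curves in it have constant velocity $u_1$. So $u_1=0$, and $u_2\ne0$. If $\mu(u_2)=0$, the hyperplane $\{\rho=\pi/2\}$ provides a line in $\Sigma$. If $\mu(u_2)\ne0$, then on each line directed by $u_2$ the function $\Theta$ is locally constant outside a discrete set, hence constant. Again $\Sigma$ contains a line, which is impossible. $\square$

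The *degree* of a pair is the larger of its two degrees. If it is $d$, then differentiating $d$ times and using (9) and (7) shows that $\xi$ and $\eta$ have the same homogeneous part of degree $d$. A pair of degree two can therefore be written
$$\xi(x)=\tfrac12\,x\circ x+Ax+u,\qquad\eta(y)=\tfrac12\,y\circ y+By+v, \tag{11}$$
where $\circ:\hat X\times\hat X\to\hat X$ is symmetric, bilinear and nonzero, and $\mathbf e\circ\hat X=0$. Applying (9) to the derivatives of this pair, we obtain that
$$z\mapsto(A-B)w+w\circ z\quad\text{is tangent for every }w\in\hat X. \tag{12}$$

### 5.2. Symmetric families of affine tangent fields

The next proposition is the main step. Example 7.1 shows that linear growth would not be enough for its consequences.

**Proposition 5.1.** *Let $C$ be an endomorphism of $\hat X$, and let $\circ$ be a symmetric bilinear product on $\hat X$ with $\mathbf e\circ\hat X=0$. Assume that*
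$$V_w(z)=Cw+w\circ z$$
*is tangent for every $w\in\hat X$. Then all products $w\circ z$ are vertical. If $Q_\varphi=\{0\}$, then $\circ=0$ and $C=0$.*

*Proof.* Write $L_wz=w\circ z$ and $I=\{w:L_w=0\}$. Then $\mathbf e\in I$, and $C$ vanishes on $I$ by (7).

*Step 1. The linear part of an affine tangent field has purely imaginary spectrum.*

Let $V=(V_0,\alpha)$ be a counterexample. Its linear part kills $\mathbf e$. After changing the sign of $V$ if necessary, the linear part of $V_0$ thus has an eigenvalue of real part greater than some $\sigma>0$. Then $e^{-\sigma t}|z(t)|$ is unbounded on $[0,\infty)$ for some integral curve $z$ of $V_0$. Choose $t_k\to\infty$ such that this quantity attains its maximum over $[0,t_k]$ at $t_k$. Since $\alpha$ is affine,
$$\varphi(z(t_k))=\varphi(z(0))+\int_0^{t_k}\alpha(z(t))\,dt=O\big(t_k+|z(t_k)|\big)=O\big(|z(t_k)|\big).$$
This contradicts supercoercivity.

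Let $\mathfrak h$ be the Lie algebra of these linear parts. The form $\operatorname{tr}(AA')$ is negative semidefinite on $\mathfrak h$, and $\operatorname{tr}(A^2)=0$ exactly when $A$ is nilpotent. So the nilpotent elements of $\mathfrak h$ form the kernel of this invariant form. In particular, they form a Lie algebra.

*Step 2. All sufficiently long products of operators $L_w$ vanish.*

Identify $X^*$ with $X$. Let $m(p)$ and $H(p)$ be the mean and the covariance matrix of the probability measure proportional to $e^{p(x)-\varphi(x)}dx$. Then $H(p)=Dm(p)$ is positive definite. The map $m$ is onto $X$: for each $z$, the function $p\mapsto\log\int e^{p(x-z)-\varphi(x)}dx$ tends to $+\infty$ at infinity, and $m(p)=z$ at its minimizer.

Let $V=(V_0,\alpha)$ be an affine tangent field and let $\Phi_t$ be the flow of $V_0$. We have $\varphi\circ\Phi_t=\varphi+\int_0^t\alpha\circ\Phi_s\,ds$. Change variables by $\Phi_t$ in $\int e^{p-\varphi}$ and differentiate at $t=0$. This is legitimate by supercoercivity, since the exponent changes only by an affine function. We get
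$$\hat p\big(V(m(p))\big)+\operatorname{div}V_0=0,$$
where the divergence is a constant. Take $V=V_w$ with $w\in X$, and differentiate with respect to $p$ in the direction $q$:
$$q\big(\pi(C+L_{m(p)})w\big)+\hat p\big(w\circ H(p)q\big)=0 .$$
If $M(p)$ is the symmetric matrix of the form $\hat p(w\circ w')$ on $X$, this means that
$$\pi(C+L_{m(p)})|_X=-H(p)M(p).$$
The right-hand side is similar to a symmetric matrix. Since $m$ is onto and $C+L_z$ kills $\mathbf e$, every operator $C+L_z$ has real spectrum. Thus $\operatorname{tr}\big((C+tL_z)^2\big)\ge0$ for all $t$, and $\operatorname{tr}(L_z^2)\ge0$.

As $L_z\in\mathfrak h$, Step 1 shows that all $L_z$ belong to a Lie algebra of nilpotent operators. Engel's theorem concludes this step.

*Step 3. A definite form.*

Let $\mathfrak a$ be the space of affine tangent fields $W(z)=w+Nz$ with $N\hat X\subset I\subset\ker N$. The integral curves of such a field are
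$$t\mapsto z+t(w+Nz)+\tfrac12t^2Nw .$$
They stay in $\Sigma$ when $z\in\Sigma$, so supercoercivity forces $Nw$ to be vertical. If $Nw=0$, then $W$ vanishes on $\Sigma$, because $\Sigma$ contains no line, and hence $W=0$.

For another element $W'(z)=w'+N'z$ of $\mathfrak a$, the bracket $[W,W']=N'w-Nw'$ is constant, so it is zero by (7). By polarization,
$$Nw'=N'w=\gamma(W,W')\,\mathbf e \tag{13}$$
for a symmetric bilinear form $\gamma$ on $\mathfrak a$. This form is definite, since $\gamma(W,W)=0$ implies $W=0$.

Let $x\in\hat X$. Since $L_xN=0$, the field $W'=[V_x,W]$ is
$$W'(z)=(NCx-L_xw)+NL_xz ,$$
and it belongs to $\mathfrak a$. For this field, $N'w=NL_xw$ and $Nw'=-NL_xw$. So (13) gives $\gamma(W,W')=0$, and the operator $W\mapsto[V_x,W]$ is skew for $\gamma$. It is also nilpotent: its $k$th power yields a field with linear part $NL_x^k$, and this field vanishes for large $k$ by Step 2 and (7). A nilpotent operator which is skew for a definite form is zero. Therefore
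$$NL_x=0\quad\text{and}\quad x\circ w=NCx\in I\qquad\text{for all }W\in\mathfrak a,\ x\in\hat X. \tag{14}$$

*Step 4. Conclusion.*

Put $J=\{y:\ y\circ\hat X\subset I\}$, $Z_1=\hat X$ and $Z_{k+1}=\operatorname{span}(\hat X\circ Z_k)$. By Step 2, the spaces $Z_k$ decrease to $\{0\}$. If $y\in J$, then $V_y\in\mathfrak a$, and (14) gives
$$J\circ Z_2=0,\qquad CJ\subset J.$$
For $y\in J\cap Z_2$ it follows that $\gamma(V_y,V_y)\mathbf e=y\circ Cy=0$, whence $y\in I$. Consequently, for $k\ge2$,
$$Z_{k+1}\subset I\quad\Longrightarrow\quad Z_k\subset J\cap Z_2\subset I .$$
By descending induction $Z_2\subset I$, that is, $J=\hat X$.

Now (13) gives $y\circ Cx=\gamma(V_y,V_x)\mathbf e$ for all $x,y$. If $Cx\in I$, then $\gamma(V_x,V_x)=0$, so $x\in I$. Hence $C$ induces an injective endomorphism of $\hat X/I$, and $\hat X=C\hat X+I$. All products are therefore vertical.

The tangency of $V_w$ now says that $\pi Cw\in Q_\varphi$. If $Q_\varphi=\{0\}$, each $V_w$ is both vertical and tangent, hence zero. $\square$

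**Corollary 5.1.** *If $Q_\varphi=\{0\}$, every element of $\mathfrak g_\varphi$ is a pair of affine fields with the same linear part.*

*Proof.* By (11), (12) and Proposition 5.1, no element has degree two. Higher degrees are excluded by differentiation. $\square$

### 5.3. Symmetries acting on one variable only

**Lemma 5.2.** *If $(\xi,\eta)\in\mathfrak g_\varphi$ and $\pi\eta=0$, then $\pi\xi$ is a constant vector of $Q_\varphi$.*

*Proof.* These pairs form a space stable under derivatives. Suppose that it contains a pair (11) of degree two. Then $x\circ y=k(x,y)\mathbf e$ for a nonzero symmetric form $k$, and $\pi B=0$, $\pi v=0$. Put $A_0=\pi A$ and $u_0=\pi u$. By (12) and (9),
$$\partial_{A_0w}\varphi=k(w,\cdot)+\text{constant},\qquad\langle A_0z+u_0,\nabla\varphi(z)\rangle=\tfrac12k(z,z)+\text{affine}.$$
The constant depends linearly on $w$. Combining the two identities gives
$$\partial_{u_0}\varphi(z)=-\tfrac12k(z,z)+\text{affine}.$$
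Since $\partial_{A_0w}\partial_{u_0}\varphi=\partial_{u_0}\partial_{A_0w}\varphi$ is constant, $k(A_0w,\cdot)=0$. Thus $\beta_\varphi(A_0w,A_0w)=k(w,A_0w)=0$. So $A_0w=0$, and then $k(w,\cdot)=0$, for every $w$. This is a contradiction.

The pair therefore has degree at most one. The linear parts of $\xi$ and $\eta$ agree, so $\pi\xi$ is constant. By (9), it lies in $Q_\varphi$. $\square$

## 6. Solution of the functional equation

Let $\varphi\in\mathcal K(X)$ and $\psi\in\mathcal K(Y)$. In studying an equivalence we may replace $\varphi$ by $c\varphi$ and assume that $c=1$. Conjugation by $(\hat F,\hat G)$ is then an isomorphism of topological groups from $\mathcal A_\varphi$ onto $\mathcal A_\psi$.

### 6.1. Case $Q_\varphi=\{0\}$

**Proposition 6.1.** *Assume that $Q_\varphi=\{0\}$. In every equivalence from $\varphi$ to $\psi$, the maps $F,G$ are affine with the same linear part, and so are $a,b$.*

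*Proof.* Take $c=1$. The map $w\mapsto(\hat F^{-1}t_w\hat F,\hat G^{-1}t_w\hat G)$ is a continuous, hence smooth, homomorphism from $\hat Y$ to $\mathcal A_\varphi$. Its generators $(\xi_w,\eta_w)$ commute and depend linearly on $w$. The linear map $w\mapsto\xi_w(0)$ is injective, since a nontrivial translation has no fixed point. It is bijective because $\dim X=\dim Y$.

We may therefore index the generators by $u=\xi_w(0)\in\hat X$. By Corollary 5.1, they have the form
$$\xi(x)=u+A_ux,\qquad\eta(y)=Du+A_uy,$$
with $A_u$ and $Du$ linear in $u$. The vanishing of the brackets at $x=0$ gives $A_uv=A_vu$. So $u\circ v=A_uv$ is a symmetric product, and $u\circ\mathbf e=0$. By (9), the fields $z\mapsto(u-Du)+u\circ z$ are tangent. Proposition 5.1 yields $A_u=0$ and $Du=u$.

Thus there is a linear bijection $\hat L:\hat X\to\hat Y$ such that $\hat F(x+u)=\hat F(x)+\hat Lu$ and $\hat G(y+u)=\hat G(y)+\hat Lu$. $\square$

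### 6.2. The general case

We use the decompositions $X=X_0\oplus Q_\varphi$ and $Y=Y_0\oplus Q_\psi$ of Section 2.

**Theorem 6.1.** *Let $\varphi\in\mathcal K(X)$, $\psi\in\mathcal K(Y)$ and $c\ne0$. Two bijections $F,G:X\to Y$ satisfy (1) for some real functions $a,b$ if and only if there are linear bijections $L:X_0\to Y_0$ and $P,P':Q_\varphi\to Q_\psi$ such that*

*(i) $F(z+w)=F(0)+Lz+Pw$ and $G(z+w)=G(0)+Lz+P'w$ for $z\in X_0$, $w\in Q_\varphi$;*

*(ii) $\beta_\psi(Pw,P'w')=c\,\beta_\varphi(w,w')$ for $w,w'\in Q_\varphi$;*

*(iii) $z\mapsto\psi_0(Lz+h)-c\,\varphi_0(z)$ is affine on $X_0$, where $h$ is the $Y_0$-component of $F(0)-G(0)$.*

*The functions $a,b$ are then polynomials of degree at most two, and they are affine if $Q_\varphi=\{0\}$.*

*Proof.* Assume (i)–(iii). By (2), $\psi(F(x)-G(y))-c\varphi(x-y)$ is a polynomial of degree at most two with no term involving both $x$ and $y$. It is affine if $Q_\varphi=\{0\}$. This gives (1) and the last assertion.

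Conversely, assume (1), with $c=1$. For $w\in Q_\varphi$, formula (2) shows that the maps
$$(x,s)\mapsto\big(x+tw,\ s+\varphi(x+tw)-\varphi(x)\big),\qquad(y,s)\mapsto\big(y,\ s+t\beta_\varphi(w,y)\big)$$
form a one-parameter subgroup of $\mathcal A_\varphi$. Its conjugate in $\mathcal A_\psi$ has a generator with $\pi\eta=0$. By Lemma 5.2, there is a vector $Pw\in Q_\psi$ such that
$$F(x+tw)=F(x)+tPw\qquad\text{for all }x\in X,\ t\in\mathbb R.$$
The map $P$ is linear and injective. The same argument for the inverse equivalence shows that it is bijective. By symmetry, $G(y+w)=G(y)+P'w$ for a linear bijection $P':Q_\varphi\to Q_\psi$.

For $x,y\in X_0$ and $w,w'\in Q_\varphi$, we can now write
$$F(x+w)=F_0(x)+f(x)+Pw,\qquad G(y+w')=G_0(y)+g(y)+P'w',$$
where $F_0,G_0:X_0\to Y_0$ are bijections and $f,g$ take values in $Q_\psi$. By (1) and (2), the expression
$$\psi_0\big(F_0(x)-G_0(y)\big)-\varphi_0(x-y)-\beta_\psi\big(f(x)+Pw,\ g(y)+P'w'\big)+\beta_\varphi(w,w')$$
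is the sum of a function of $(x,w)$ and a function of $(y,w')$.

Its mixed difference in $(x,w')$ gives $\beta_\psi(f(x)-f(0),P'w')=0$, so $f$ is constant. Likewise $g$ is constant. The mixed difference in $(w,w')$ gives (ii). If $X_0=\{0\}$, the proof is complete. Otherwise, setting $w=w'=0$ shows that $F_0,G_0$ belong to an equivalence between the cores. Proposition 6.1 then gives (i) and (iii). $\square$

## 7. Rigidity of envelopes

### 7.1. Functions and sets

**Theorem 7.1.** *Let $X,Y$ be nonzero finite-dimensional normed spaces, and let $\varphi\in\mathcal K(X)$, $\psi\in\mathcal K(Y)$.*

*(a) The ordered sets $\mathcal E^\varphi$ and $\mathcal E^\psi$ are isomorphic if and only if $\varphi$ and $\psi$ are affinely equivalent, or both are quadratic polynomials and $\dim X=\dim Y$.*

*(b) The order isomorphisms $T:\mathcal E^\varphi\to\mathcal E^\psi$ are exactly the maps*
$$Tg=(c\,g+a)\circ F^{-1},$$
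*where $c>0$ and $F,a$ are as in Theorem 6.1. In particular, $F$ is affine and $a$ is a polynomial of degree at most two. If $Q_\varphi=\{0\}$, then $a$ is affine.*

*Proof.* Assertion (b) combines Proposition 3.1 and Theorem 6.1.

For (a), suppose that an isomorphism exists. If $X_0=\{0\}$, then $Y_0=\{0\}$, so both kernels are quadratic, and the dimensions agree. Otherwise, condition (iii) with $c>0$ shows that $\varphi$ and $\psi$ have the same sign at infinity. The forms $\beta_\varphi,\beta_\psi$ are then definite of the same sign, on spaces of equal dimension. Choose a linear bijection $S:Q_\varphi\to Q_\psi$ with $\beta_\psi(Sw,Sw)=c\beta_\varphi(w,w)$. By (2), the map $A(z+w)=Lz+h+Sw$ makes $\psi\circ A-c\varphi$ affine.

Conversely, an affine equivalence gives (1) with $F=A$ and $G=A-A(0)$. For quadratic kernels in equal dimension, take $c=1$ and any linear bijection $P$, and define $P'$ by (ii). $\square$

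Let $\Gamma(X)$ be the class of suprema of affine functions on $X$.

**Corollary 7.1.** *Let $\varphi\in\mathcal K(X)$.*

*(i) Every order-reversing isomorphism from $\mathcal E^{\varphi_-}$ onto $\mathcal E^\varphi$ has the form $f\mapsto(c\,f^\varphi+a)\circ F^{-1}$, with $c,a,F$ as in Theorem 7.1(b) for $\psi=\varphi$.*

*(ii) The class $\mathcal E^\varphi$ is order isomorphic to $\Gamma(X)$ if and only if $\varphi$ is a quadratic polynomial.*

*Proof.* For (i), compose with the inverse of $f\mapsto f^\varphi$. For (ii), apply Theorem 7.1(a) with $\psi=\frac12|\cdot|^2$, for which $\mathcal E^\psi=\psi+\Gamma(X)$ by [5, Theorem 7.2]. $\square$

For a quadratic kernel, (i) is a restatement of the theorem of [2].

**Corollary 7.2.** *Let $\varphi\in\mathcal K(X)$ and $\psi\in\mathcal K(Y)$. Let $\Psi:\hat X\to\hat Y$ be a bijection carrying the family of translates of $\operatorname{epi}\varphi$ onto the family of translates of $\operatorname{epi}\psi$. Then $\Psi(x,s)=(F(x),cs+a(x))$, with $c,a,F$ as in Theorem 7.1(b). In particular, $\Psi$ is affine if $Q_\varphi=\{0\}$.*

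*Proof.* The intersections of translates of $\operatorname{epi}\varphi$ are the epigraphs of the $\varphi$-envelopes [5, Proposition 4.1]. So $\Psi$ induces an order isomorphism $\mathcal E^\varphi\to\mathcal E^\psi$. Applying (3) to $\delta_{x,s}$, we see that $\Psi$ maps $\{x\}\times[s,\infty)$ onto $\{F(x)\}\times[cs+a(x),\infty)$ for all $x,s$. This determines $\Psi$. $\square$

The study of maps preserving a family of translates goes back to Aleksandrov [1].

### 7.2. Klee and Moreau envelopes

Let $\lambda>0$, $p>1$ and $\varphi=\frac1{p\lambda}\|\cdot\|^p$. The Klee envelopes $\kappa_{\lambda,p}f=f^\varphi$ form the class $\mathcal E^\varphi$. The Moreau envelopes with the same index and power form the class $-\mathcal E^{-\varphi}$.

**Corollary 7.3.** *Let $X,Y$ be nonzero finite-dimensional normed spaces, and let $\lambda,\mu>0$ and $p,r>1$.*

*(i) The class of Klee envelopes with index $\lambda$ and power $p$ on $X$ is order isomorphic to that with index $\mu$ and power $r$ on $Y$ if and only if $p=r$ and $X,Y$ are linearly isometric. The same holds for Moreau envelopes.*

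*(ii) If $p\ne2$, the order-reversing involutions of the first class of Klee envelopes are exactly the maps $f\mapsto(\kappa_{\lambda,p}f)\circ U+\alpha$, where $\alpha\in\mathbb R$ and $U$ is an affine isometric involution of $X$.*

*Proof.* (i) Quadratic kernels of the same sign and dimension are affinely equivalent. So by Theorem 7.1(a), the condition for isomorphism is in both cases
$$\tfrac1{r\mu}\|Lx+h\|^r=\tfrac c{p\lambda}\|x\|^p+\ell(x), \tag{15}$$
with $L$ a linear bijection, $c>0$ and $\ell$ affine. Replace $x$ by $tx$ and let $t\to\infty$. This gives $p=r$ and $\|Lx\|=\rho\|x\|$ for some $\rho>0$. The converse is clear.

(ii) Here $Q_\varphi=\{0\}$. An order automorphism yields (15) with $Y=X$, $\mu=\lambda$, $r=p$ and $\ell=a-b(0)$, whence $c=\rho^p$. Taking $x=tL^{-1}h$, we see that $\|h\|^p(|t+1|^p-|t|^p)$ is affine in $t$. So $h=0$ and $\ell=0$. The order-reversing isomorphisms are therefore the maps
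$$Sf=\rho^p(\kappa_{\lambda,p}f)\circ F^{-1}+\alpha,$$
where $F$ is an affine similarity of ratio $\rho$. We have $S^2f=\rho^{2p}f\circ F^{-2}+(1-\rho^p)\alpha$. Testing on the functions $\delta_{x,0}$ shows that $S^2=\mathrm{Id}$ requires $F^2=\mathrm{Id}$. Conversely, $F^2=\mathrm{Id}$ gives $\rho=1$ and $S^2=\mathrm{Id}$. $\square$

### 7.3. Two counterexamples

The construction of an order isomorphism from (1), in the proof of Proposition 3.1, requires no growth assumption.

**Example 7.1.** On $\mathbb R^2$, let $\varphi(z)=z_1^2+(z_2-z_1^2)^2$. Then $\varphi(z)\ge\|z\|_\infty-\frac14$, but $\varphi$ grows only linearly along the parabola $z_2=z_1^2$. For $\lambda>1$, put
$$F(x)=\big(\lambda x_1,\ x_2+(\lambda^2-1)x_1^2\big),\qquad G(y)=\big(\lambda^{-1}y_1,\ y_2+(1-\lambda^{-2})y_1^2\big).$$
These bijections preserve $x_2-x_1^2$, $y_2+y_1^2$ and $x_1y_1$, hence also $(x_2-y_2)-(x_1-y_1)^2$. Therefore
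$$\varphi\big(F(x)-G(y)\big)=\varphi(x-y)+(\lambda^2-1)x_1^2-(1-\lambda^{-2})y_1^2 .$$
For $h\ne0$, the polynomial $\varphi(\cdot+h)-\varphi$ is either cubic or equal to $2h_2(z_2-z_1^2)+h_2^2$, so it is unbounded above. Hence the functions $\delta_{x,s}$ are still envelopes, and the resulting order automorphism determines $F$. Since $F$ is not affine, Theorem 7.1(b) fails for this kernel.

**Example 7.2.** On $\mathbb R^2$, let $\varphi=\frac12|\cdot|^2$ and $\psi(z)=z_1z_2+z_1^3$. Put $F(x)=(x_1,x_2-3x_1^2)$ and $G(y)=(y_2,y_1+3y_2^2)$. The terms of $\psi(F(x)-G(y))$ involving both variables sum to $-\langle x,y\rangle$. So (1) holds with $c=1$, and $\mathcal E^\psi$ is order isomorphic to $\Gamma(\mathbb R^2)$ although $\psi$ is cubic. Thus the growth assumption cannot be dropped from Theorem 7.1(a) either.

## 8. Case of a strictly convex kernel

Regard $\varphi(x-y)$ as a transport cost, as in [9]. The couples $(x,y)$ and $(x',y')$ form a *$\varphi$-monotone pair* if
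$$\varphi(x-y)+\varphi(x'-y')\le\varphi(x-y')+\varphi(x'-y).$$
This means that the plan giving mass $\frac12$ to each couple is optimal. For the problem of recovering a cost from optimal plans, see for example [15]. In the next theorem the coordinates on both spaces are unknown as well.

**Theorem 8.1.** *Assume that $\dim X\ge2$. Let $\varphi\in\mathcal K(X)$ be strictly convex, and let $\psi\in\mathcal K(Y)$ tend to $+\infty$ at infinity. Let $F,G:X\to Y$ be bijections such that two couples form a $\varphi$-monotone pair if and only if their images under $F\times G$ form a $\psi$-monotone pair. Then (1) holds for some $c>0$ and some $a,b$. In particular, $F$ and $G$ are affine, and $\varphi,\psi$ are affinely equivalent.*

*Proof.* For $x\ne x'$, put
$$u_{x,x'}(y)=\varphi(x-y)-\varphi(x'-y),\qquad\tilde u_{x,x'}(y)=\psi\big(F(x)-G(y)\big)-\psi\big(F(x')-G(y)\big).$$
By assumption, these functions order the points $y$ in the same way. As $u_{x,x'}$ is onto, $\tilde u_{x,x'}=\theta_{x,x'}\circ u_{x,x'}$ for a strictly increasing function $\theta_{x,x'}:\mathbb R\to\mathbb R$. We show that $\theta_{x,x'}$ is affine near any given $s_0$.

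Let $h=x-x'$ and choose $k\notin\mathbb Rh$. By strict convexity and Lemma 2.1, $u_{x,x'}$ is strictly monotone and onto on each line $rk+\mathbb Rh$. The point $y(r,s)$ of this line at which it equals $s$ depends continuously on $(r,s)$. Since $y(0,s_0)\ne y(1,s_0)$, Lemma 2.1 provides $x''\notin\{x,x'\}$ such that $u_{x',x''}$ separates these two points.

By continuity in $s$ and the intermediate value theorem in $r$, the range of $(u_{x,x'},u_{x',x''})$ contains a product $S\times S'$ of nonempty open intervals with $s_0\in S$. On this product,
$$\theta_{x,x'}(s)+\theta_{x',x''}(s')=\theta_{x,x''}(s+s').$$
Fix $s'\in S'$. For $s$ near $s_0$ and small $\varepsilon$, it follows that
$$\theta_{x,x'}(s+\varepsilon)-\theta_{x,x'}(s)=\theta_{x',x''}(s'+\varepsilon)-\theta_{x',x''}(s'),$$
which does not depend on $s$. Being monotone, $\theta_{x,x'}$ is affine near $s_0$. Hence it is affine on $\mathbb R$, with a slope $c(x,x')>0$.

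Let $\tilde\Delta$ be the cross-difference of $\psi(F(x)-G(y))$. We have shown that $\tilde\Delta=c(x,x')\Delta$. By symmetry, also $\tilde\Delta=c'(y,y')\Delta$ for $y\ne y'$. Any two nonconstant functions on a set both separate some pair of points. Applying this to $u_{x_1,x_1'}$ and $u_{x_2,x_2'}$, we find $y,y'$ such that
$$c(x_1,x_1')=c'(y,y')=c(x_2,x_2').$$
So $c$ is constant, and the identity $\tilde\Delta(x,0;y,0)=c\,\Delta(x,0;y,0)$ is (1). The conclusions follow from Theorem 6.1, Proposition 3.1 and Theorem 7.1(a), since two quadratic kernels of the same sign and dimension are affinely equivalent. $\square$

**Remark 8.1.** The condition $\dim X\ge2$ is necessary. On the real line, all strictly convex kernels have the same monotone pairs, and these are preserved by any two increasing bijections.

**Remark 8.2.** Our proofs use finite dimension and real-valued kernels throughout. We do not know whether Theorem 7.1 holds in infinite-dimensional Banach spaces.
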